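\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{A Subsidy Argument for Optimal Stopping with Linear Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent\textbf{Abstract:} Christensen and Sohr study the stopping of a real Markov process with non-decreasing pay-off and non-negative running costs. Their main theorem states that, under integrability conditions, a threshold time is optimal if an auxiliary function changes sign once, from plus to minus, and is non-increasing from there on. In discrete time this function is the mean gain per unit of time up to the first ladder epoch. In continuous time it comes from an assumed maximum representation. We prove both versions by one short argument, which adds to the reward a subsidy depending on the running maximum and then needs only the Markov property and Fatou's lemma. In continuous time the competing stopping times have finite expected costs, as in the original. In discrete time we leave out only stopping times whose expected pay-off and expected costs are both infinite. The original statement makes no such exception, and we show by an example that it is false without one.}

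\smallskip
{\small \textbf{Keywords:} Optimal Stopping; Running Costs; Threshold Times; Ladder Times; Prevailing Charge.}

{\small \textbf{Subject Classifications:} 60G40; 62L15.}

\section{INTRODUCTION}

If observations have to be paid for, the reward in a stopping problem is a pay-off $\gamma$ of the present state minus the costs accumulated so far. Such problems are solved for diffusions in \cite{IP04}, and related ones for random walks in \cite{WLK94}. Christensen and Sohr \cite{CS20}, see also the thesis \cite{So20}, treat general Markov processes on the real line with non-decreasing $\gamma$ and non-negative costs. Their main result has a discrete and a continuous version, Theorems 2.7 and 3.7 of \cite{CS20}. (All our numbers and comments refer to the arXiv version of January 2020.) Under integrability conditions, it states that if an auxiliary function $f$ is positive below a point $\bar x$, and negative and non-increasing above it, then the threshold time $T$ at $\bar x$ is optimal. The discrete proof verifies that a candidate value function is excessive, as is done in \cite{CI19} for discounted problems. The continuous proof follows \cite{CS19}.

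Our aim is a proof that needs no value function and no general theory of optimal stopping. We add to the reward $Z$ a subsidy, paid at the rate $\max\{-f,0\}$ evaluated at the running maximum, and call the sum $U$. With this subsidy, waiting for the process to exceed its present level never loses on average, and at a new maximum from time $T$ on it is exactly fair. So if $\rho\ge T$ is a suitable time of a new maximum, every stopping time $\sigma\le\rho$ satisfies
\begin{equation}\label{chain}
\E Z_\sigma\;\le\;\E U_\sigma\;\le\;\E U_\rho\;=\;\E U_T\;=\;\E Z_T .\tag{$*$}
\end{equation}
It remains to let $\rho$ tend to infinity.

The subsidy is borrowed from the theory of bandits. Up to its sign, it is modelled on the prevailing charge in Weber's proof of the Gittins index theorem \cite{We92}, also known as the lower envelope of the index, see \cite{EK93} and \cite[Section 3]{Wa23}. There the charge is defined through the solutions of a family of stopping problems, whereas here it is read off from $f$. That a monotone ratio computed from threshold rules is the true index is also known for discounted restless bandits \cite{NM20}. Restarting the ladder times at a stopping time is a device from \cite{CI19,CS20}. Comparing a restarted maximum with the overall one is the usual step in work on maximum representations, see \cite{BF03,CST13}. We use these ideas, but no result from these papers.

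In one respect our discrete statement is narrower than the printed one. Theorem 2.7 of \cite{CS20} admits all stopping times, and in that form it is false (Proposition \ref{example}). We prove it with an exception that concerns only stopping times for which expected pay-off minus expected costs reads $\infty-\infty$. In continuous time we make explicit two conventions of \cite{CS20}: that $f$ is positive below its root, and that $T$ is among the competing stopping times.

\section{DISCRETE STOPPING PROBLEM}\label{discrete}

Let $(Y_n)_{n\ge0}$ be a time-homogeneous real Markov chain with respect to a filtration $(\F_n)$, started in $y$ under $\Pro_y$. Let $\gamma:\R\to\R$ be non-decreasing and $h:\R\to[0,\infty)$ measurable. The monotonicity of $h$ assumed in \cite{CS20} will not be needed. Costs and reward are
\[
C_n:=\sum_{i=1}^n h(Y_i),\qquad Z_n:=\gamma(Y_n)-C_n,\qquad Z_\infty:=-\infty .
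\]
The following two assumptions are those of \cite{CS20}.

\begin{assumption}\label{opt}
For every $y\in\R$ we have $\E_y\sup_n Z_n<\infty$ and $Z_n\to-\infty$ $\Pro_y$-a.s.
\end{assumption}

Write $\nu(n):=\inf\{k>n\mid Y_k>Y_n\}$ for the next time the chain exceeds its level at time $n$, with $\nu(\infty):=\infty$. Let $\tau^+:=\nu(0)$ and
\[
e(y):=\E_y\tau^+,\qquad f(y):=\frac{\E_yZ_{\tau^+}-\gamma(y)}{e(y)} .
\]

\begin{assumption}\label{shape}
Numerator and denominator of $f$ are finite. For some $\bar x\in\R$, the function $f$ is positive on $(-\infty,\bar x)$, negative on $(\bar x,\infty)$ and non-increasing on $[\bar x,\infty)$.
\end{assumption}

The set $S:=\{f\le0\}$ is then $(\bar x,\infty)$ if $f(\bar x)>0$, and $[\bar x,\infty)$ otherwise. We treat both cases together and put
\[
T:=\inf\{n\ge0\mid Y_n\in S\}.
\]
Let $\mathcal T_y$ consist of all stopping times, except the $\Pro_y$-a.s.\ finite ones with
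\begin{equation}\label{excluded}
\E_y\max\{\gamma(Y_\tau),0\}=\infty\qquad\text{and}\qquad \E_y\sum_{T<i\le\tau}h(Y_i)=\infty .
\end{equation}
Note that $T\in\mathcal T_y$. The value function is $V(y):=\sup_{\tau\in\mathcal T_y}\E_yZ_\tau$.

By Assumption \ref{shape}, the function $c:=\max\{-f,0\}$ is non-decreasing on all of $\R$. It vanishes off $S$ and equals $-f$ on $S$. With $M_n:=\max_{k\le n}Y_k$, the subsidy and the subsidized reward are
\[
A_n:=\sum_{k=0}^{n-1}c(M_k),\qquad U_n:=Z_n+A_n,\qquad U_\infty:=-\infty .
\]
Thus $U\ge Z$, and $U=Z$ up to and including time $T$.

\begin{lemma}\label{fair}
Under Assumption \ref{shape}, $\E_y(U_{\nu(n)}\mid\F_n)\ge U_n$ for all $n$, with equality on $\{Y_n=M_n\in S\}$.
\end{lemma}

\begin{proof}
We have $M_k=M_n$ for $n\le k<\nu(n)$. Hence the Markov property and the definition of $f$ give
\[
\E_y\bigl(U_{\nu(n)}-U_n\mid\F_n\bigr)=\bigl(f(Y_n)+c(M_n)\bigr)\,e(Y_n).
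\]
Now $c(M_n)\ge c(Y_n)\ge-f(Y_n)$, with equalities if $Y_n=M_n\in S$.
\end{proof}

\begin{thm}\label{main}
Let Assumptions \ref{opt} and \ref{shape} hold and let $y\in\R$. Then $T$ is $\Pro_y$-a.s.\ finite, $Z_T$ is integrable, and $T$ is optimal in $\mathcal T_y$, that is, $V(y)=\E_yZ_T$.
\end{thm}

\begin{proof}
We write $\E$ for $\E_y$.

\emph{Step 1: Choice of $\rho$.} Let $T_0:=T$ and $T_{k+1}:=\nu(T_k)$. On $\{T<\infty\}$ these times are a.s.\ finite, and at each of them $Y$ lies in $S$ and strictly exceeds all its earlier values. For $N\in\N$ let $\rho=\rho_N$ be the first $T_k$ with
\[
k+c(Y_{T_k})\,e(Y_{T_k})\ge N,
\]
and let $\rho:=\infty$ if $T=\infty$. Then $T\le\rho\le T_N$ and
\[
\E A_\rho=\sum_{k=0}^{N-1}\E\bigl(c(Y_{T_k})\,e(Y_{T_k})\,1_{\{T_k<\rho\}}\bigr)\le N^2 .
\]
So up to time $\rho$ the process $U$ has the integrable upper bound $\sup_nZ_n+A_\rho$. In particular, the expectations in Step 2 exist in $[-\infty,\infty)$ and may be computed by conditioning.

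\emph{Step 2: Proof of \eqref{chain}.} Given a stopping time $\sigma\le\rho$, let $\sigma_0:=\sigma$ and $\sigma_{k+1}:=\nu(\sigma_k)\wedge\rho$. Since $\rho$ is infinite or the time of a new strict maximum, $n<\rho$ implies $\nu(n)\le\rho$. Lemma \ref{fair}, applied on each event $\{\sigma_k=n<\rho\}$, therefore yields
\begin{equation}\label{step}
\E U_{\sigma_k}\le\E U_{\sigma_{k+1}} .
\end{equation}
Moreover $U_{\sigma_k}\to U_\rho$ a.s. Indeed, if $\rho<\infty$, then $\sigma_k=\rho$ eventually. If $\rho=\infty$, then $T=\infty$ and $U_{\sigma_k}=Z_{\sigma_k}\to-\infty$. Fatou's lemma, with the upper bound from Step 1, gives $\E U_\sigma\le\E U_\rho$.

For $\sigma=T$ we have $\sigma_k=T_k\wedge\rho$, so \eqref{step} is an equality by Lemma \ref{fair}, and $\sigma_N=\rho$. Hence $\E U_T=\E U_\rho$. As $Z_\sigma\le U_\sigma$ and $U_T=Z_T$, this proves \eqref{chain}.

\emph{Step 3: $N\to\infty$.} Taking $\sigma=0$ in \eqref{chain} gives $\E Z_T\ge\gamma(y)$. So $Z_T$ is integrable and $T$ is a.s.\ finite. Let $\tau\in\mathcal T_y$. We may assume $\E Z_\tau>-\infty$, so that $\tau$ is a.s.\ finite and $Z_\tau$ is integrable. Then $K:=\sum_{T<i\le\tau}h(Y_i)$ is integrable, because \eqref{excluded} fails and $0\le K\le C_\tau=\gamma(Y_\tau)-Z_\tau$. On $\{\rho_N<\tau\}$ we have $Z_{\rho_N}\ge\gamma(Y_T)-C_\tau=Z_T-K$. Thus the variables $Z_{\tau\wedge\rho_N}$ have the integrable lower bound $\min\{Z_\tau,Z_T-K\}$. Since $\rho_N\to\infty$, Fatou's lemma and \eqref{chain} give
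\[
\E Z_\tau\le\liminf_{N\to\infty}\E Z_{\tau\wedge\rho_N}\le\E Z_T .\qedhere
\]
\end{proof}

\begin{remark}
The stopping region $\{V=\gamma\}$ equals $S$. For $y\in S$ we have $T=0$. For $y\notin S$ we have $\tau^+\le T$, hence $\tau^+\in\mathcal T_y$ and $V(y)\ge\gamma(y)+f(y)e(y)>\gamma(y)$.
\end{remark}

\begin{remark}
The variant in \cite[Remark 2.4]{CS20} replaces $e(y)$ by $\E_y\sum_{i=1}^{\tau^+}g(Y_i)$ for a positive function $g$. The same proof covers it, with $A_n:=\sum_{k<n}c(M_k)g(Y_{k+1})$.
\end{remark}

\subsection{Discussion of the Excluded Stopping Times}

This subsection is not needed for the proof. It shows that the exception \eqref{excluded} cannot be dropped, even for linear pay-off and constant costs. The mechanism is that of the doubling strategy, which also makes an extra condition necessary in the classical theorem on monotone stopping problems \cite{CRS71}.

\begin{proposition}\label{example}
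For $\gamma(y)=y$ and $h\equiv3$ there is a Markov chain satisfying Assumptions \ref{opt} and \ref{shape} with $f(\bar x)>0$, and a $\Pro_1$-a.s.\ finite stopping time $\tau$, such that $Z_\tau=\frac32>1=Z_T$ $\Pro_1$-a.s.
\end{proposition}

\begin{proof}
From $y\le0$ let the chain move to $\frac72$, and from a non-integer $y>0$ to $y+2$. From a positive integer $m$ let it move to $3m+\frac32$ with probability $p_m:=(2m+\frac12)^{-1}$, and to $m+1$ otherwise. Then $\tau^+=1$, and $\E_yY_1=y+2$ for all $y>0$. Hence $f(y)=\frac12-y$ for $y\le0$ and $f(y)=-1$ for $y>0$, so Assumption \ref{shape} holds with $\bar x=0$.

Start in a positive integer $m$ and let $\tau$ be the first time at which $Y$ is not an integer. It is a.s.\ finite because $\sum_jp_j=\infty$, and $Y_\tau=3(m+\tau-1)+\frac32$. Therefore
\[
Z_n=m-2n\quad(n<\tau),\qquad Z_n=3m-\tfrac32-(n-\tau)\quad(n\ge\tau).
\]
From any other starting point $Z$ is deterministic and decreases by $1$ per step from time $1$ on. So Assumption \ref{opt} holds. For $m=1$ we get $T=0$, $Z_T=1$ and $Z_\tau=\frac32$.
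\end{proof}

\begin{remark}
The calculations in \cite{CS20} aim to show that $W(y):=\E_yZ_T$ satisfies $W\ge\gamma$ and $\E_y(W(Y_1)-h(Y_1))\le W(y)$. Both inequalities hold under Assumptions \ref{opt} and \ref{shape} alone. They are the cases $\sigma=0$ and $\sigma=\inf\{n\ge1\mid Y_n\in S\}$ of \eqref{chain}, where the latter time is at most $\rho_N$ once $N>c(y)e(y)$. What fails in the example is the final inference that such a majorant bounds $\E_yZ_\tau$ for every $\tau$.
\end{remark}

\begin{remark}
In Theorem \ref{main}, $T$ is optimal among \emph{all} stopping times if $\gamma$ is bounded above or, more generally, if $G:=\sup_n(\gamma(Y_n)-(1-\varepsilon)C_n)$ is integrable for some $\varepsilon>0$. Indeed, $Z_\tau\le G-\varepsilon C_\tau$ then shows that \eqref{excluded} forces $\E_yZ_\tau=-\infty$.
\end{remark}

\section{CONTINUOUS PROBLEM}

In continuous time, $f$ is given by a maximum representation that is part of the hypotheses. This representation leads from $\sigma$ to $\rho$ in a single step, so \eqref{chain} needs no iteration.

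\subsection{Notation and Result}

Let $X$ be a time-homogeneous real strong Markov process with c\`adl\`ag paths, with respect to a right continuous, complete filtration $(\F_t)$. Let $\gamma$ be non-decreasing and $h$ non-negative and measurable. We do not need the smoothness of $\gamma$ and $h$ assumed in \cite{CS20}. Put
\begin{gather*}
C_t:=\int_0^th(X_s)\,ds,\qquad Z_t:=\gamma(X_t)-C_t,\qquad \tau_y:=\inf\{t\ge0\mid X_t>y\},\\
M_{s,t}:=\sup_{s\le r\le t}X_r,\qquad M_t:=M_{0,t}.
\end{gather*}
The proof is the same if $\tau_y$ is defined with $\ge$ in place of $>$.

\begin{assumption}\label{rep}
There is a measurable function $f:\R\to\R$ with the following properties.
\begin{enumerate}
\item For all $x\le y$, the time $\tau_y$ is $\Pro_x$-a.s.\ finite, $\E_xC_{\tau_y}<\infty$, and
\begin{equation}\label{maxrep}
\E_xZ_{\tau_y}=\gamma(x)+\E_x\int_0^{\tau_y}f(M_t)\,dt ,
\end{equation}
where both expectations are finite.
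\item For some $\bar x\in\R$, the function $f$ is positive on $(-\infty,\bar x)$, zero at $\bar x$ and non-increasing on $[\bar x,\infty)$.
\end{enumerate}
\end{assumption}

Let $\mathcal V(x)$ be the supremum of $\E_xZ_\tau$ over all $\Pro_x$-a.s.\ finite stopping times $\tau$ with $\E_xC_\tau<\infty$ for which this expectation exists. The threshold time $T:=\tau_{\bar x}$ is one of them.

\begin{thm}\label{cont}
Under Assumption \ref{rep}, $\mathcal V(x)=\E_xZ_T$ for all $x\in\R$.
\end{thm}

\begin{proof}
As before, $c:=\max\{-f,0\}$ is non-decreasing. Let $A_t:=\int_0^tc(M_s)\,ds$ and $U:=Z+A$. Take $N\ge\max\{x,\bar x\}$ and $\rho:=\tau_N$. Since $X_r\le\bar x\le X_T$ for $r<T$, we have $A_T=0$, and $M_{T,t}=M_t\ge\bar x$ for $t\ge T$. In particular $A_\rho=\int_0^Tf(M_t)\,dt-\int_0^\rho f(M_t)\,dt$, so $U_\rho$ is integrable.

For a stopping time $\sigma\le\rho$, the strong Markov property and \eqref{maxrep}, applied on $\{\sigma<\rho\}$, give
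\[
\E_x(U_\rho\mid\F_\sigma)-U_\sigma=\E_x\left(\int_\sigma^\rho\bigl(f(M_{\sigma,t})+c(M_t)\bigr)\,dt\;\Big|\;\F_\sigma\right).
\]
The integrand is non-negative, as $c(M_t)\ge c(M_{\sigma,t})\ge-f(M_{\sigma,t})$, and it vanishes for $\sigma=T$. This proves \eqref{chain}.

Now let $\tau$ be a.s.\ finite with $\E_xC_\tau<\infty$ and $\E_xZ_\tau>-\infty$. Since $X_{\tau_N}\ge x$, we have $Z_{\tau\wedge\tau_N}\ge\min\{Z_\tau,\gamma(x)-C_\tau\}$, and this bound is integrable. The paths are locally bounded, so $\tau_N\to\infty$. Fatou's lemma and \eqref{chain} give $\E_xZ_\tau\le\liminf_N\E_xZ_{\tau\wedge\tau_N}\le\E_xZ_T$.
\end{proof}

\subsection{Discussion of Assumption \ref{rep}}

Two points need comment when Theorem \ref{cont} is compared with \cite[Theorem 3.7]{CS20}.

First, Assumption 3.2 there speaks of a unique root of $f$. The sign below the root is specified only in the preceding text, which asks for $f$ to be shaped as in discrete time. A sign condition is necessary. For $X_t=x+t$, $\gamma=0$ and $h(x)=x^2$, equation \eqref{maxrep} holds with $f(x)=-x^2$, but stopping at once beats $\tau_0$ for every $x<0$.

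Second, the supremum in \cite{CS20} runs over a smaller class, namely the stopping times with finite mean and finite expected costs under every $\Pro_x$. The proof there starts by treating $T$ as a member of this class. Whenever it is one, Theorem \ref{cont} shows that the smaller supremum also equals $\E_xZ_T$. If $f$ is continuous, this convention can be dispensed with. For $x\le a<\bar x$ we then have $\min_{[x,a]}f>0$, so \eqref{maxrep} forces $\E_x\tau_a<\infty$. Moreover $\E_xZ_{\tau_a}\to\E_xZ_T$ as $a\uparrow\bar x$, by \eqref{maxrep}, monotone convergence and $f(\bar x)=0$.

\section{CONNECTION OF THE PROOFS}

The discrete proof in \cite{CS20} has four stages. It expands the reward of threshold times in a series along the ladder epochs, and then optimizes over thresholds. Next it proves that the resulting function is excessive, separately below and above $\bar x$; the second case takes a further ladder sequence and two series calculations. Finally it relies on the theory of excessive majorants.

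In Section \ref{discrete} the first three stages are replaced by the one-line identity behind Lemma \ref{fair} and the single iteration \eqref{step}, and the last stage by Fatou's lemma. Stopping too early and stopping too late are ruled out by the same inequality. No distinction is needed according to the starting point or the sign of $f(\bar x)$, and no infinite series has to be interchanged with an expectation.

In continuous time the saving is smaller, because the original proof is already short once \eqref{maxrep} is assumed. Ours is a rearrangement of it which does without the auxiliary stopping problem in \cite[Lemma 3.6]{CS20} and keeps the two maxima $M_{\sigma,t}$ and $M_t$ apart. In this form both theorems follow from the same fact: $f(u)+c(m)\ge0$ for $u\le m$, with equality when $u=m$ lies beyond the threshold.

\end{document}
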